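# The Optimal Convergence Rate of Gradient Coding for Least Squares with Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed least squares when each data point is stored by $d$ workers and each worker straggles with probability $p$ in every round. The bound of Bitar, Wootters and El Rouayheb for Stochastic Gradient Coding decays like $1/(dT)$ after $T$ rounds. Accelerated variance-reduced methods converge linearly, but their exponent is known only up to constant factors. We determine the exponent. Let $\kappa$ be the condition number and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We give a gradient code whose mean squared error on consistent systems is $O(\tau^{2T})$, where
$$\tau^2=p^d+(1-p^d)\rho\tau .$$
When $p^d\le\rho^2/13$, no load-balanced first-order scheme achieves a better rate uniformly in the number of workers, even with arbitrarily many gradient queries per round. For arbitrary labels, large $\kappa$ and $p^d<1/13$, stragglers multiply the optimal number of rounds by asymptotically $(1+p^d)/(1-p^d)$.

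## I. Introduction

A master wants to fit a linear model to a data matrix $X\in\mathbb R^{m\times\ell}$ and labels $y\in\mathbb R^m$ with the help of $n$ workers. Its target is
$$\beta^*=\arg\min_\beta\tfrac12\|X\beta-y\|^2 .$$
We assume $\lambda I\preceq X^\top X\preceq LI$ for known $0<\lambda<L$, and write
$$\kappa=\frac L\lambda,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The data are *consistent* if $X\beta^*=y$. With reliable workers, Chebyshev iteration shrinks the error like $\rho^T$, which is optimal for first-order methods in high dimension [16]. Accuracy $\varepsilon$ then takes about $\frac12\sqrt\kappa\log(1/\varepsilon)$ rounds.

Workers may fail to answer in time. Gradient coding [2] protects against these *stragglers* by storing each row on several workers. Bitar, Wootters and El Rouayheb [1] judge such a scheme by (A) convergence speed, (B) redundancy, (C) communication and (D) flexibility in the number of stragglers. Their Stochastic Gradient Coding (SGC) uses a small redundancy $d$, collects one vector per worker, and proceeds with whatever arrives.

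Their main theorem [1, Theorem 3] treats workers that straggle independently with probability $p$. It bounds the mean squared error by $\varepsilon^2\|\beta_0-\beta^*\|^2$ plus a term proportional to
$$\frac{\log^2(1/\varepsilon)}{dT}\cdot\frac p{1-p}\cdot\|X\beta^*-y\|^2 .$$
We ask how good (A) can be when (B), (C) and (D) are kept at the level of SGC.

### A. Contributions

We introduce *Filtered Gradient Coding* (FGC). Each worker returns one ordinary gradient. The master predicts missing gradients with a short linear filter and takes a momentum step.

- **Upper bound.** FGC converges linearly at an explicit rate for all labels and all $n,p,d,\kappa$ (Theorem 3). A variant runs on any data placement, including those of SGC.
- **Matching lower bound.** If $p^d\le\rho^2/13$, the rate of FGC on consistent data is exactly optimal for many workers (Theorem 4). The bound covers randomized and nonlinear masters.
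- **The cost of stragglers.** For arbitrary labels, $p^d<1/13$ and large $\kappa$, the optimal number of rounds at high accuracy is asymptotically
$$\frac{1+p^d}{1-p^d}\cdot\frac{\sqrt\kappa}2\log\frac1\varepsilon .$$
For every larger $p^d$, FGC is within a factor $1+p^d$ of optimal in the same limit (Corollary 6).

### B. Relationship to previous work on approximate gradient coding

The constants in the arXiv statement of [1, Theorem 3] do not involve $\lambda$, although they must. Its proof bounds $\|I-\gamma X^\top X\|$ by $1-\gamma\|X^\top X\|$, and at $p=0$ it would give gradient descent a rate independent of $\kappa$. We compare with its dependence on $d$, $p$ and $T$.

Optimal decoding [3], [4], [5] improves the factor $1/d$ to about $p^d$, but leaves a noise floor or an error of order $1/T$. Reusing old gradients gives linear convergence [9], [10].

The strongest bounds we know come from accelerated methods for compressed communication [11], [12], [13]. They apply because a rescaled erasure is an unbiased compressor with variance parameter $\omega=p^d/(1-p^d)$. For $B$ local losses with common smoothness and convexity constants of ratio $\kappa$, He, Huang and Yuan [13] obtain $\widetilde O\big((\omega+(1+\omega/\sqrt B)\sqrt\kappa)\log(1/\varepsilon)\big)$ rounds. They also prove a lower bound of this order for a worst-case compressor.

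For fixed $p$, the whole effect of stragglers and redundancy lies in the constant that these results leave unspecified. Our theorems identify that constant, assuming only bounds on the global spectrum. When $p^d$ is close to $1$ and every local loss is well conditioned, the bound of [13] can be smaller than ours.

### C. Organization

Section II gives the model and Section III the scheme. The results are summarized in Section IV, stated in Section V and proved in Section VI. Section VII discusses further related work and the origins of our tools.

## II. Setup

### A. Probabilistic model of stragglers

As in [1], each worker straggles with probability $p\in(0,1)$, independently across workers and rounds. The redundancy $d$ is an integer with $1\le d\le n$. Unless stated otherwise,
$$u=p^d .$$

### B. Computational model

In the *distribution stage*, the rows are divided into $B$ batches $(X_j,y_j)$ of equal size, padding with zero rows if necessary. Each batch is given to a nonempty set of workers, its *holders*. A batch is *available* in a round if one of its holders responds. Its gradient is $g_j(\beta)=X_j^\top(X_j\beta-y_j)$.

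A placement is *balanced* if a batch has at most $d$ holders on average and each worker holds at most a fraction $2d/n$ of the batches. The *computation stage* consists of $T$ rounds.

**Definition 1.** A *first-order scheme* consists of a placement, an integer $q$ and a rule for the master. In each round the master chooses at most $q$ points and learns, at most, the gradients of all available batches at these points. The points and the output $\hat\beta_T$ are arbitrary measurable, possibly randomized, functions of what it has learned and of the straggler pattern.

The numbers $B$ and $q$ are arbitrary but do not depend on the size of the data. Guarantees are for the worst data set given the placement. Expectations are over the stragglers and the master's randomness.

## III. Filtered Gradient Coding

The scheme has a switch $k\in\{0,1\}$. The choice $k=1$ handles all labels, while $k=0$ is faster on consistent data. Let $\tau=\tau_k$ be the solution in $(u^{1/(2k+1)},1)$ of
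$$\frac{1+\tau}{1-\tau}\cdot\frac{\tau^{2k+1}-u}{\tau^{2k+1}+u}=\sqrt\kappa. \tag{1}$$
It exists and is unique because the left side increases from $0$ to $\infty$. Set
$$v=\frac u{\tau^{2k}},\qquad \gamma=\frac{1-\tau^2}{\sqrt{\lambda L}},$$
$$A(z)=\sum_{i\ge0}A_iz^i=\frac{1-\tau^2z^2}{(1-\tau^2z)(1+vz)}\left(\frac{1-z}{1-\tau^2z}\right)^k .$$
Equation (1) is equivalent to $\tau^2=v+(1-v)\rho\tau$. In particular, $0<v<\tau^2$ and $\tau>\rho$.

- **Distribution stage.** Form $B=\lfloor n/d\rfloor$ batches and give each to its own $d$ workers. This is the fractional repetition placement of [2].
- **Computation stage.** In round $t=0,\dots,T-1$ the master broadcasts $\beta_t$, and the holders of batch $j$ return $g_j(\beta_t)$. Let $\xi_t(j)$ indicate that batch $j$ is available. The master computes
$$c_{j,t}=-\sum_{i=1}^tA_i\hat g_{j,t-i},\qquad \hat g_{j,t}=c_{j,t}+\frac{\xi_t(j)}{1-u}\big(g_j(\beta_t)-c_{j,t}\big),\qquad \hat g_t=\sum_j\hat g_{j,t}.$$
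With $\beta_{-2}=\beta_{-1}=\beta_0$ and $\hat g_{-1}=0$, it then updates
$$\beta_{t+1}=\beta_t+(\tau^2-v)(\beta_t-\beta_{t-1})+v\tau^2(\beta_{t-1}-\beta_{t-2})-\gamma(\hat g_t-v\hat g_{t-1}). \tag{2}$$
- **Output.** $\hat\beta_T=(\beta_T-\tau^2\beta_{T-2})/(1-\tau^2)$.

Since $A$ is rational of degree at most three, the predictions $c_{j,t}$ need at most three stored vectors per batch. The workers keep no state.

The analysis uses a row-by-row description. Put $r_t=X\beta_t-y$. Then $\hat g_t=X^\top\hat r_t$, where
$$\hat r_t=c_t+Z_t(r_t-c_t),\qquad c_t=-\sum_{i=1}^tA_i\hat r_{t-i}. \tag{3}$$
Here $Z_t$ is diagonal, with entry $\xi_t(j)/(1-u)$ on the rows of batch $j$. We will use only that the $Z_t$ are independent, with diagonal entries of mean $1$ and variance at most
$$\eta=\frac u{1-u}.$$

**Other placements.** Suppose row $i$ has $d_i\ge d_{\min}$ holders, chosen arbitrarily. Let $(Z_t)_{ii}$ be its number of responding holders divided by $d_i(1-p)$, as in SGC. Define $u$ by $\eta=p/(d_{\min}(1-p))$.

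Suppose the master announces past stragglers, so that each worker can maintain the scalars $c_{t,i}$ for its rows. One SGC round with labels $y+c_t$ then delivers $X^\top Z_t(r_t-c_t)$, and the master obtains $X^\top c_t$ from the earlier $\hat g_s$. Thus (2) and (3) can be run on this placement, and Theorem 3 applies with this $u$. Pairwise balance is not needed.

## IV. Summary of the Main Results

**Theorem 1 (Informal; see Theorem 3).** *The mean squared error of FGC is $O(\tau_0^{2T})$ on consistent data and $O(\tau_1^{2T})$ in general, where*
$$\tau_0=\frac{(1-u)\rho+\sqrt{(1-u)^2\rho^2+4u}}2 .$$
*For large $\kappa$, both rates amount to slowing Chebyshev iteration by a factor $(1+u)/(1-u)$.*

**Theorem 2 (Informal; see Theorem 4).** *If $u\le\rho^2/13$, the best rate of a balanced first-order scheme on consistent data tends to $\tau_0$ as $n\to\infty$.*

For example, if $p=0.1$ and $d=2$, the hypothesis holds for all $\kappa\ge5$, and the limiting slowdown is $101/99$. If $p=1/2$ and $d=4$, it holds for all $\kappa\ge400$, and the limiting slowdown is $17/15$.

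If all batches were lost in the same rounds, the master could skip those rounds and would be slowed by only $1/(1-u)$. Independent losses therefore cost exactly twice as many extra rounds in the limit: $2u/(1-u)$ per Chebyshev step rather than $u/(1-u)$.

The upper bound rests on filters that amplify straggler noise by the same amount at every eigenvalue in $[\lambda,L]$. For the lower bound, we construct an operator for which the same filters generate a vector orthogonal to everything the master can have learned.

## V. Theoretical Results

### A. Convergence of FGC

**Theorem 3.** *Let $k=1$, or let $k=0$ and $X\beta^*=y$. For every $T\ge1$, FGC satisfies*
$$\mathbb E\|\hat\beta_T-\beta^*\|^2\le\frac{9\,\tau_k^{2T}}{(1-u)(1-\tau_k)^2}\cdot\frac{\|X(\beta_0-\beta^*)\|^2+\|X\beta^*-y\|^2}{\lambda}.$$
*Moreover,*
$$\frac1{\log(1/\tau_k)}\le\frac{1+u}{1-u}\cdot\frac{\sqrt\kappa}2+\frac{2k+1}{\log(1/u)}. \tag{4}$$

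### B. Lower bounds

Call a data set *normalized* if it is consistent, $\lambda I\preceq X^\top X\preceq LI$, $\|y\|=1$, and all rows of $X$ have the same norm. Replicating rows in proportion to their squared norms, as in [1], gives no advantage on such data.

**Theorem 4.** *Suppose $u\le\rho^2/13$.*

*(a) For every $T\ge1$ there is $n_0$ such that every balanced first-order scheme with $n\ge n_0$ workers has a normalized data set with*
$$\mathbb E\|\hat\beta_T-\beta^*\|^2\ge\frac{\tau_0^{2T}}{11L}.$$

*(b) For every $\tilde\tau\in(0,\tau_0)$ there are $n_0$ and $c>0$, independent of $T$, such that the same holds for all $T\ge1$ with right side $c\,\tilde\tau^{2T}$.*

The classical chain argument [16], [17] gives a weaker bound without restrictions on the parameters.

**Theorem 5.** *For all $n,p,d,\kappa$ and $T\ge1$, every balanced first-order scheme has a normalized data set with*
$$\mathbb E\|\hat\beta_T-\beta^*\|^2\ge\frac{(u+(1-u)\rho^2)^T}{2\kappa L}.$$

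Let $T(\varepsilon)$ be the least $T$ such that, for every $n\ge d$, some balanced first-order scheme guarantees $\mathbb E\|\hat\beta_T-\beta^*\|^2\le\varepsilon^2\|y\|^2/\lambda$ on all data. Define $T_{\rm con}(\varepsilon)$ likewise for consistent data.

**Corollary 6.** *If $u\le\rho^2/13$, then as $\varepsilon\to0$,*
$$T_{\rm con}(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\tau_0)}+O_{\kappa,u}(1).$$
*Now fix $u$, and let $\kappa\to\infty$ and $\log(1/\varepsilon)/\log\kappa\to\infty$. Then*
$$\frac{1-o(1)}{1-u}\le\frac{T(\varepsilon)}{\frac12\sqrt\kappa\log(1/\varepsilon)}\le\frac{1+u+o(1)}{1-u},$$
*and for $u<1/13$ the ratio tends to $(1+u)/(1-u)$.*

*Proof.* Take $\beta_0=0$ and combine Theorems 3–5. By (1), $\log(1/\tau_k)\sim\frac2{\sqrt\kappa}\cdot\frac{1-u}{1+u}$ for both values of $k$. Also $-\frac12\log(u+(1-u)\rho^2)\sim2(1-u)/\sqrt\kappa$. For fixed $u$, all normalized prefactors contribute $O(\log\kappa)$ to the logarithm of the error. ∎

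Two questions remain open. We do not determine the exact rate when $u>\rho^2/13$. For inconsistent data at fixed $\kappa$ with $u\le\rho^2/13$, we only place the optimal rate in $[\tau_0,\tau_1]$.

## VI. Proofs

### A. Two lemmas on the filters

Define
$$C(z)=(1-z)(1-\tau^2z)(1+vz),\qquad D(x,z)=C(z)+\gamma xz(1-vz),$$
$$R(x,z)=\frac{(1-\tau^2z^2)(1-vz)}{D(x,z)},\qquad S(x,z)=\frac{A(z)C(z)}{D(x,z)}=\frac{1-z}{1-vz}\left(\frac{1-z}{1-\tau^2z}\right)^kR(x,z).$$
The coefficients $R_i(x)$ and $S_i(x)$ of $z^i$ are polynomials in $x$, and $R_0=S_0=1$.

Put $b=1+\tau^2-2v$ and $h=2(1-v)(\tau^2-v)>0$. Expanding $C$ gives
$$\phi(z):=-\frac{C(z)}{\gamma z(1-vz)}=\frac1\gamma\left(b-\frac1z+\tau^2z-\frac{hz}{1-vz}\right).$$
By (1), $\phi(1/\tau)=\lambda$ and $\phi(-1/\tau)=L$. We also have
$$\frac1{R(x,z)}=\frac{\gamma z(x-\phi(z))}{1-\tau^2z^2}=1+\frac z{1-\tau^2z^2}\left(\gamma x-b+\frac{hz}{1-vz}\right). \tag{5}$$
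Finally, let $\Theta_i(x)=1/u-\sum_{l=0}^{i-1}\tau^{-2l}S_l(x)^2$, so that $\Theta_1=1/\eta$.

**Lemma 7.** *For $x\in\{0\}\cup[\lambda,L]$, the function $S(x,\cdot)$ is analytic on $|z|\le1/\tau$, and $\sum_i\tau^{-2i}S_i(x)^2\le1/u$. For $x\in[\lambda,L]$ and $i\ge1$,*
$$\tau^{-2i}R_i(x)^2\le4u\Theta_i(x)\le4 .$$

*Proof.* On the circle $z=e^{\mathrm i\theta}/\tau$ we have
$$\frac z{1-\tau^2z^2}=\frac{\mathrm i}{2\tau\sin\theta},\qquad |1-\tau^2z|=\tau|1-z|,\qquad |1-vz|^2-v|1-z|^2=\frac h{2\tau^2}.$$
Let $x\in[\lambda,L]$. By (5), on this circle and away from $\pm1/\tau$,
$$\operatorname{Re}\frac1R=1-\frac h{2\tau^2|1-vz|^2}=\frac{v|1-z|^2}{|1-vz|^2}>0. \tag{6}$$
The only possible poles of $1/R$ in the closed disc are $\pm1/\tau$. They are removed by subtracting
$$\frac{\gamma(x-\lambda)}{4\tau}\cdot\frac{1+\tau z}{1-\tau z}+\frac{\gamma(L-x)}{4\tau}\cdot\frac{1-\tau z}{1+\tau z},$$
whose real part is zero on the circle and nonnegative inside. By the minimum principle, $\operatorname{Re}(1/R)$ is bounded below by a positive constant in the open disc. So the rational function $R$ is bounded there. Hence $R$ and $S$ are analytic on the closed disc.

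Multiplying (6) by $|R|^2$ and using $u=v\tau^{2k}$ gives
$$\operatorname{Re}R=u|S|^2\qquad\text{on }|z|=1/\tau. \tag{7}$$
Averaging over the circle yields $u\sum_i\tau^{-2i}S_i^2=R_0=1$.

Now multiply (7) by $|1+a\tau^iz^i|^2$, with $a$ real, and average. The first $i$ coefficients of $(1+a\tau^iz^i)S$ are those of $S$, so
$$1+a^2+a\tau^{-i}R_i\ge u\sum_{l<i}\tau^{-2l}S_l^2=1-u\Theta_i .$$
Choosing $a=-\tau^{-i}R_i/2$ proves the bound on $R_i$.

For $x=0$ we have $S=A$, whose poles lie outside the disc. Let $\tilde A$ be the first factor in the definition of $A$. Then
$$\frac1{\tilde A}=\frac z{1-\tau^2z^2}\left(\frac1z+v-\tau^2-v\tau^2z\right)$$
has real part $(1+v)/2$ on the circle. As above, $|\tilde A|^2$ has average $2/(1+v)$. So $u|A|^2$ has average $2v/(1+v)\le1$. ∎

The next lemma is used in both the upper and the lower bound.

**Lemma 8.** *Let $K$ be a self-adjoint operator on a real Hilbert space, with spectrum in $\{0\}\cup[\lambda,L]$. Let $\Pi$ project onto $(\ker K)^\perp$. Let $f_t,w_t$, $0\le t\le T$, be vectors such that each $K^iw_s$, $i\ge0$, is orthogonal to all $f_t$ and to all $w_t$ with $t\ne s$. Suppose that for every $t$,*
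$$\|w_t\|^2\le\eta\Big\|f_t+\sum_{s<t}S_{t-s}(K)w_s\Big\|^2 .$$
*Then, with $\Phi=\sum_s\tau^{-2s}\|f_s\|^2$,*
$$\Big\|\Pi\sum_{s\le t}R_{t-s}(K)w_s\Big\|^2\le5\eta\Phi\,\tau^{2t}.$$

*Proof.* Let $\Gamma_t=\sum_{s<t}\tau^{-2s}\langle w_s,\Theta_{t-s}(K)w_s\rangle$. Every term is nonnegative by Lemma 7. The hypotheses give
$$\Gamma_{t+1}-\Gamma_t=\tau^{-2t}\Big(\frac{\|w_t\|^2}\eta-\sum_{s<t}\|S_{t-s}(K)w_s\|^2\Big)\le\tau^{-2t}\|f_t\|^2 .$$
Thus $\Gamma_t\le\Phi$ for $t\le T+1$. The last term of $\Gamma_{t+1}$ then shows that $\|w_t\|^2\le\eta\Phi\tau^{2t}$.

The vectors $\Pi R_{t-s}(K)w_s$ are mutually orthogonal, since $\Pi$ is a limit of polynomials in $K$. By Lemma 7, those with $s<t$ have total squared norm at most $4u\tau^{2t}\Gamma_t$. Adding the term $s=t$ and using $u\le\eta$ finishes the proof. ∎

### B. Proof of Theorem 3

Let $K=XX^\top$, $\delta_t=r_t-c_t$ and $w_t=(Z_t-I)\delta_t$, so that $\hat r_t=r_t+w_t$. The vector $\delta_t$ is determined by earlier rounds. Hence the $w_t$ are martingale differences, and $\mathbb E\|w_t\|^2\le\eta\,\mathbb E\|\delta_t\|^2$.

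Write $w(z)=\sum_tw_tz^t$, and similarly for the other sequences, as formal power series. The update (2) reads
$$C(z)\sum_t(\beta_t-\beta_0)z^t=-\gamma z(1-vz)X^\top\hat r(z). \tag{8}$$
Multiplying by $X$ and using $X(\beta_t-\beta_0)=\hat r_t-w_t-r_0$, we obtain
$$D(K,z)\hat r(z)=C(z)\Big(w(z)+\frac{r_0}{1-z}\Big). \tag{9}$$
By (3), $\delta(z)=A(z)\hat r(z)-w(z)$. Therefore
$$\delta_t=f_t+\sum_{s<t}S_{t-s}(K)w_s,\qquad f(z)=\frac{S(K,z)}{1-z}\,r_0 .$$

We have $S(x,1)=0$ for $x\in[\lambda,L]$, and also for $x=0$ when $k=1$. When $k=0$, consistency ensures that $r_0$ has no component in $\ker K$. In either case $f$ is analytic on $|z|\le1/\tau$. Since $|1-z|\ge(1-\tau)/\tau$ on the boundary, Parseval's identity and Lemma 7 give
$$\Phi\le\frac{\tau^2\|r_0\|^2}{u(1-\tau)^2}.$$
The $f_t$ are deterministic, so Lemma 8 applies in the space of square-integrable random vectors. It yields
$$\mathbb E\Big\|\Pi\sum_{s<T}R_{T-1-s}(K)w_s\Big\|^2\le\frac{5\tau^{2T}\|r_0\|^2}{(1-u)(1-\tau)^2}. \tag{10}$$

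Equations (8) and (9) also give
$$(1-\tau^2z^2)\sum_t(\beta_t-\beta_0)z^t=-\gamma zX^\top R(K,z)\Big(w(z)+\frac{r_0}{1-z}\Big).$$
The coefficient of $z^T$ on the left is $(1-\tau^2)(\hat\beta_T-\beta_0)$. Since $R(x,1)=\sqrt{\lambda L}/x$,
$$\beta^*-\beta_0=-(X^\top X)^{-1}X^\top r_0=-\frac{X^\top}{\sqrt{\lambda L}}\sum_{i\ge0}R_i(K)\Pi r_0 .$$
Subtracting, and using $X^\top=X^\top\Pi$, we find
$$\hat\beta_T-\beta^*=\frac{X^\top}{\sqrt{\lambda L}}\Big(\sum_{i\ge T}R_i(K)\Pi r_0-\Pi\sum_{s<T}R_{T-1-s}(K)w_s\Big).$$
The first sum is deterministic and has norm at most $2\tau^T\|r_0\|/(1-\tau)$ by Lemma 7. The second has mean zero and obeys (10). The error bound follows from $\|X\|^2\le L$ and $\|r_0\|^2=\|X(\beta_0-\beta^*)\|^2+\|X\beta^*-y\|^2$.

For (4), put $s=\log(1/\tau)$ and $s_0=\log(1/u)$. By (1) and the concavity of $\tanh$ on $[0,\infty)$,
$$\sqrt\kappa=\coth\frac s2\,\tanh\frac{s_0-(2k+1)s}2\ge\frac2s\Big(1-\frac{(2k+1)s}{s_0}\Big)\frac{1-u}{1+u}.$$
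Rearranging gives (4). ∎

### C. Reduction to linear spans and proof of Theorem 5

From now on rounds are numbered $1,\dots,T$. An *instance with $N$ blocks* consists of:

- orthogonal projections $P_1,\dots,P_N$ on a real Hilbert space, summing to the identity;
- a self-adjoint operator $K$ with spectrum in $[\lambda,L]$;
- a unit vector $\Omega$.

Given the blocks available in each round, define
$$\mathcal V_0=0,\qquad \mathcal V_t=\mathcal V_{t-1}+\sum_{j\text{ available in round }t}P_j(K\mathcal V_{t-1}+\mathbb R\Omega),\qquad \Delta_T=\operatorname{dist}(K^{-1}\Omega,\mathcal V_T).$$

**Lemma 9.** *Identify the blocks of an instance with any $N$ batches of a first-order scheme. For every $c<1$ there is a normalized data set with $\mathbb E\|\hat\beta_T-\beta^*\|^2\ge c\lambda\,\mathbb E\Delta_T^2$.*

*Proof.* First compress $K$ to the span of the vectors $P_jK^{-1}\Omega$ and $P_{j_s}K\cdots KP_{j_1}\Omega$ with $1\le s\le T$. This space is finite-dimensional and invariant under each $P_j$. Compression preserves the spectral bounds, the vector $K^{-1}\Omega$ and all $\mathcal V_t$ with $t\le T$.

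Let $K_{11},\dots,K_{NN}$ be the diagonal blocks of $K$. Add uncoupled coordinates to every batch, including those not chosen, so that each has diagonal block $\bigoplus_iK_{ii}$. Extend $\Omega$ by zero. This again preserves the spectral bounds and $\Delta_T$. Let $m_0$ be the resulting dimension and $X_0=K^{1/2}$.

Take a large $m_1$, a unit vector $a\in\mathbb R^{m_1}$ and a Haar-random orthogonal matrix $O$ of order $m_0m_1$. Set
$$X=(X_0\otimes I_{m_1})O^\top,\qquad y=\Omega\otimes a .$$
All batches have the same Gram matrix. An orthogonal change of rows within each batch therefore makes all row norms equal, without changing any $g_j$. We have $O^\top\beta^*=X_0K^{-1}\Omega\otimes a$ and
$$O^\top g_j(\beta)=(X_0P_jX_0\otimes I)\,O^\top\beta-X_0P_j\Omega\otimes a. \tag{11}$$

Fix the stragglers and the master's randomness, and count the output as one more query. Draw $qT+1$ independent standard Gaussian $m_0\times m_1$ matrices, and let $\mathcal Y\subseteq\mathbb R^{m_1}$ be the span of their rows. We sample $O$ gradually, keeping a subspace $F$ on which it has been revealed. Conditionally on what has been revealed, $O$ is a uniform isometry from $F^\perp$ to $(OF)^\perp$.

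For a query $\beta$, the component of $O^\top\beta$ in $F^\perp$ has a uniformly random direction. Generate this direction by projecting the next Gaussian matrix onto $F^\perp$, and add $O^\top\beta$ to $F$. After all queries of a round, add the vectors (11) for the available batches to $F$ and reveal their images. By (11) and induction, after round $t$,
$$F\subseteq X_0\mathcal V_t\otimes a+\mathbb R^{m_0}\otimes\mathcal Y .$$
The vector $O^\top\hat\beta_T$ lies in the space on the right with $t=T$. Projecting onto $\mathbb R^{m_0}\otimes\mathcal Y^\perp$ gives
$$\|\hat\beta_T-\beta^*\|^2\ge\lambda\Delta_T^2\operatorname{dist}(a,\mathcal Y)^2 .$$
The last factor is independent of the stragglers and has mean at least $1-m_0(qT+1)/m_1$. Take $m_1$ large, and fix an $O$ whose error is at least the average. ∎

*Proof of Theorem 5.* Some batch has at most $d$ holders. Assign to it a one-block instance on $\ell^2$. Let $K$ be tridiagonal, with diagonal $(L+\lambda)/2$ and off-diagonal $-(L-\lambda)/4$, and let $\Omega$ be the first basis vector. Then $K^{-1}\Omega$ is proportional to $(1,\rho,\rho^2,\dots)$ and has norm at least $1/L$.

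If the batch is available in $s$ rounds, $\mathcal V_T$ is spanned by the first $s$ basis vectors, so $\Delta_T\ge\rho^s/L$. Since $\mathbb E\rho^{2s}\ge(u+(1-u)\rho^2)^T$, Lemma 9 with $c=1/2$ finishes the proof. ∎

### D. The hard instance

In this subsection $k=0$, so $v=u$ and $\tau=\tau_0$. We assume $u\le\rho^2/13$, which gives $u\le u/\tau\le u/\tau^2\le1/13$.

**Lemma 10.** *There is a probability measure $\nu$ on $[\lambda,L]$ with $\int R_i\,d\nu=0$ for all $i\ge1$.*

*Proof.* The rational map $\phi$ has simple poles at $0$, $1/u$ and $\infty$. Its critical points are the four solutions of
$$\psi(z):=(z^{-2}+\tau^2)(1-uz)^2=h .$$
The function $\psi$ tends to $+\infty$ at $0$ and $\pm\infty$, and vanishes at $1/u$. Moreover,
$$\psi(-2/\tau)\le\tfrac54\tau^2\big(\tfrac{15}{13}\big)^2<2\tau^2\big(\tfrac{12}{13}\big)^2\le h .$$
So all four critical points are real, and so are the critical values.

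It follows that the inverse branch $z(\omega)\sim-1/(\gamma\omega)$ of $\phi$ at infinity continues analytically to the upper half-plane. It never takes a value in $\mathbb R\cup\{\infty\}$ there, so it stays in the upper half-plane. Hence
$$G(\omega)=\frac\gamma{1/z(\omega)-\tau^2z(\omega)}$$
maps the upper half-plane to itself, and $\omega G(\omega)\to-1$ at infinity.

By Nevanlinna's representation [24], any such function equals $\int(x-\omega)^{-1}d\nu(x)$ for a probability measure $\nu$ on $\mathbb R$. By Stieltjes inversion, $\nu$ vanishes on every open interval to which $G$ extends continuously with real values.

For real $z$ with $0<|z|\le1/\tau$,
$$\psi(z)\ge2\tau^2(1-u/\tau)^2=h+2u(1-\tau)^2>h .$$
Thus $\phi'>0$ there, and $\phi$ maps $(0,1/\tau)$ onto $(-\infty,\lambda)$ and $(-1/\tau,0)$ onto $(L,\infty)$. So $G$ extends analytically with real values to both half-lines, and $\nu$ is supported on $[\lambda,L]$. Finally, for small $z$, (5) gives
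$$\int R(x,z)\,d\nu(x)=\frac{1-\tau^2z^2}{\gamma z}\,G(\phi(z))=1 .\qquad∎$$

**Proposition 11.** *For every $T\ge1$ there are $N$ and an instance with $N$ blocks with the following property. If blocks are unavailable independently across blocks and rounds, each with probability at least $u$, then*
$$\mathbb E\Delta_T^2>\frac{\tau^{2T}}{11\lambda L}.$$

*Proof.* **Step 1: the operator.** We use the free product of Hilbert spaces [22]. Give $\mathbb R^N$ the inner product of the uniform probability measure on $[N]$. Let $\mathcal A\subset\mathbb R^N$ and $\mathcal B\subset L^2(\nu)$ be the subspaces of mean zero. Let $\mathcal H$ be the orthogonal sum of a line $\mathbb R\Omega$ and all finite tensor products whose factors alternate between $\mathcal A$ and $\mathcal B$.

Let $\mathcal G$ be the sum of $\mathbb R\Omega$ and the products beginning with $\mathcal B$. Let $\mathcal N$ be the sum of $\mathbb R\Omega$ and the products beginning with $\mathcal A$. Then
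$$\mathcal G=\mathbb R\Omega\oplus(\mathcal B\otimes\mathcal N),\qquad \mathcal N=\mathbb R\Omega\oplus(\mathcal A\otimes\mathcal G),\qquad \mathcal H=\mathbb R^N\otimes\mathcal G=L^2(\nu)\otimes\mathcal N .$$

Through the first factorization of $\mathcal H$, we view its vectors as functions $f:[N]\to\mathcal G$, with average $\bar f$. The constant functions form $\mathcal G$, and the functions of average zero form $\mathcal A\otimes\mathcal G\subset\mathcal N$. Let $P_j$ multiply by the indicator of $j$. Let $K$ multiply by $x$ in the second factorization. Two facts follow, the first by Lemma 10.

- **(F1)** If $w\in\mathcal N$ and $i\ge1$, then $R_i(K)w$ is a constant function orthogonal to $\Omega$.
- **(F2)** If $w,w'\in\mathcal N$ are orthogonal, then $g(K)w\perp w'$ for every continuous $g$.

**Step 2: a test vector.** Call $\xi_1,\dots,\xi_T:[N]\to\{0,1\}$ *regular* if each $\xi_t$ vanishes on exactly a fraction $u$ of every level set of $(\xi_1,\dots,\xi_{t-1})$. In Steps 2–5, assume we have a regular sequence with $\xi_t(j)=1$ whenever block $j$ is available in round $t$. Let $\sigma_t(j)$ be the last $s\le t$ with $\xi_s(j)=1$, or $0$ if there is none.

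Set $e_0=w_0=\Omega$. For $1\le t\le T$ and $i\ge0$, define
$$M_{t,i}=\sum_{s<t}R_{t+i-s}(K)w_s,\qquad \delta_t=M_{t,0}-(1-u)e_{t-1},$$
$$w_t=\Big(\frac{\xi_t}{1-u}-1\Big)\delta_t,\qquad e_t=M_{t,0}+ue_{t-1}+w_t .$$
Put $M_{0,i}=0$. By induction, using (F1) and regularity:

- each $M_{t,i}$ is a constant function orthogonal to $\Omega$;
- $\delta_t$ and all earlier $w_s$ are constant on the level sets of $(\xi_1,\dots,\xi_{t-1})$;
- $w_t$ averages to zero on each of these level sets.

Hence the $w_t$ are mutually orthogonal elements of $\mathcal N$, and $\|w_t\|^2=\eta\|\delta_t\|^2$ for $t\ge1$.

The value $e_t(j)$ is $M_{t,0}/(1-u)$ if $\xi_t(j)=1$, and $e_{t-1}(j)$ otherwise. Therefore
$$e_t(j)=\frac{M_{\sigma_t(j),0}}{1-u}\qquad\text{whenever }\sigma_t(j)\ge1. \tag{12}$$
Let $H_i=\sum_{l\le i}u^{i-l}R_l$ be the coefficients of $R/(1-uz)$. Since $\delta_t=e_t-e_{t-1}-w_t$, the definitions also give
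$$e_t-ue_{t-1}=\sum_{s\le t}R_{t-s}(K)w_s,\qquad e_t=\sum_{s\le t}H_{t-s}(K)w_s,\qquad \delta_t=\sum_{s<t}S_{t-s}(K)w_s. \tag{13}$$

**Step 3: what can be learned.** Define increasing subspaces $\mathcal W_t\subset\mathcal G$ and $\mathcal U_t\subset\mathcal H$ by $\mathcal W_0=0$ and
$$\mathcal U_t=\{f:\ f(j)\in\mathcal W_{\sigma_t(j)}\text{ for all }j\},\qquad \mathcal W_{t+1}=\mathcal W_t+\mathbb R\Omega+\{\overline{Kf}:f\in\mathcal U_t\}.$$
We claim that $\mathcal V_t\subseteq\mathcal U_t$. Consider
$$\mathcal F_t=L^2(\nu)\otimes\big(\mathbb R\Omega\oplus(\mathcal A\otimes\mathcal W_t)\big).$$
This space is invariant under $K$. It is the orthogonal sum of $\mathcal A\otimes\mathcal W_t$ and a space of constant functions.

Suppose $\mathcal W_t\subseteq\mathcal F_t$, which holds for $t=0$. Then $\mathcal U_t\subseteq\mathbb R^N\otimes\mathcal W_t\subseteq\mathcal F_t$. For $f\in\mathcal U_t$ it follows that $\overline{Kf}\in\mathcal F_t$ and $Kf-\overline{Kf}\in\mathcal A\otimes\mathcal W_t$. The first inclusion gives $\mathcal W_{t+1}\subseteq\mathcal F_t\subseteq\mathcal F_{t+1}$, which continues the induction. The second shows that all values of $Kf$ lie in $\mathcal W_{t+1}$. Hence $P_j(K\mathcal U_t+\mathbb R\Omega)\subseteq\mathcal U_{t+1}$ whenever $\xi_{t+1}(j)=1$, proving the claim.

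**Step 4: orthogonality.** Multiply (5) by $(1-\tau^2z^2)R/z$ and compare coefficients. For $i\ge1$ this gives
$$(b-\gamma x)R_i=R_{i+1}-\tau^2R_{i-1}\mathbf 1_{i\ge2}+hH_{i-1}.$$
Together with (13), it implies for $t\ge1$ that
$$(b-\gamma K)M_{t,i}=M_{t,i+1}-\tau^2M'+h\sum_{l=0}^{i-1}u^{i-1-l}M_{t,l}+hu^ie_{t-1}. \tag{14}$$
Here $M'=M_{t,i-1}$ if $i\ge1$, and $M'=M_{t-1,0}$ if $i=0$. Call $t-i$ the *depth* of $M_{t,i}$. Every $M$ on the right of (14) has depth at least $t-i-1$.

We prove the following by induction on $s=0,\dots,T$:

1. every $M_{t,i}$ of depth at least $s$ is orthogonal to $\mathcal W_s$;
2. $e_t\perp\mathcal U_s$ for $s\le t\le T$.

Both are trivial for $s=0$. Assume them up to $s$, and let $M_{t,i}$ have depth at least $s+1$. It is orthogonal to $\mathcal W_s$ and to $\Omega$. A constant function orthogonal to $\mathcal W_s$ is orthogonal to $\mathcal U_s$, and $t-1\ge s$. So (14) gives $KM_{t,i}\perp\mathcal U_s$. Hence
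$$\langle M_{t,i},\overline{Kf}\rangle=\langle KM_{t,i},f\rangle=0\qquad\text{for }f\in\mathcal U_s,$$
which proves statement 1 for $s+1$. Statement 2 follows from (12), because $\sigma_t(j)\ge\sigma_{s+1}(j)$ for $t\ge s+1$, and $\mathcal W_0=0$.

In particular, $e_T\perp\mathcal V_T$.

**Step 5: the distance.** Apply Lemma 8 with $f_0=0$, $f_t=S_t(K)\Omega$ for $t\ge1$, and $w_0$ replaced by $0$. Its hypotheses hold by (F2) and (13), and $\Phi\le1/u-1=1/\eta$. Restoring the orthogonal term $R_t(K)\Omega$, whose squared norm is at most $4\tau^{2t}$, gives $\|e_t-ue_{t-1}\|\le3\tau^t$. Therefore
$$\|e_T\|\le\frac{3\tau^T}{1-u/\tau}\le\frac{13}4\tau^T .$$

By (F2) and (13), $\langle e_T,K^{-1}\Omega\rangle$ is the coefficient of $z^T$ in
$$Y(z)=\int\frac{R(x,z)}{(1-uz)x}\,d\nu(x),\qquad |z|<1/\tau .$$
Divide the identity $DR/(1-uz)=1-\tau^2z^2$ by $x$ and integrate. Lemma 10 gives
$$C(z)Y(z)+\gamma z=(1-\tau^2z^2)\int x^{-1}d\nu .$$
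Setting $z=1$ shows that $\int x^{-1}d\nu=1/\sqrt{\lambda L}$. Hence
$$\sqrt{\lambda L}\,Y(z)=\frac{1+\tau^2z}{(1-\tau^2z)(1+uz)}.$$
Since $u<\tau^2$, its coefficient of $z^T$ satisfies
$$\frac{2\tau^{2T+2}-(\tau^2-u)(-u)^T}{\tau^2+u}\ge\tau^{2T}.$$
By Step 4,
$$\Delta_T^2\ge\frac{\langle e_T,K^{-1}\Omega\rangle^2}{\|e_T\|^2}\ge\frac{16}{169}\cdot\frac{\tau^{2T}}{\lambda L}. \tag{15}$$

**Step 6: random stragglers.** Carry out Steps 1–5 with a rational $u'\in(0,u)$ in place of $u$. Let $b_0$ be its denominator, and take $N$ to be a multiple of $b_0^T$.

In round $t$, choose from each level set of $(\xi_1,\dots,\xi_{t-1})$ a subset of relative size $u'$ consisting of unavailable blocks. Set $\xi_t=0$ exactly on these subsets. There are $2^{t-1}$ level sets. Their sizes are positive multiples of $N/b_0^{t-1}$, and they are independent of round $t$. By Hoeffding's inequality, the construction fails with probability at most
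$$2^T\exp\big(-2(u-u')^2N/b_0^T\big).$$
The instance itself does not depend on the straggler pattern. Since $\tau_0$ is continuous in $u$ and $16/169>1/11$, the proposition follows from (15) on taking $u'$ close to $u$ and then $N$ large. ∎

### E. Proof of Theorem 4

In a balanced placement, at least $B/(d+1)$ batches have at most $d$ holders. Each of these shares a holder with at most $2d^2B/n$ batches, including itself. A greedy choice therefore finds at least $n/(2d^2(d+1))$ of them with pairwise disjoint holder sets. These batches are unavailable independently, each with probability at least $u$. Part (a) now follows from Proposition 11 and Lemma 9.

For part (b) we chain copies of one instance, so that the number of blocks does not grow with $T$. Choose $u'<u$, and then $\alpha\in(0,\lambda)$, so that Proposition 11 applies to $u'$ and the interval $[\lambda+3\alpha,L-3\alpha]$ with a rate larger than $\tilde\tau$. For a large enough $T_0$, it gives an instance on a space $\mathcal H$ with
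$$\alpha^2\,\mathbb E\Delta_{T_0}^2\ge\tilde\tau^{2T_0}.$$

Put $\vartheta=K^{-1}\Omega$. On $\widehat{\mathcal H}=\bigoplus_{i\ge1}\mathcal H^{\otimes i}$, let $K$ and the $P_j$ act on the last tensor factor, and let $Jf=f\otimes\Omega$. Define
$$\widehat K=K-\alpha(J+J^*)+\alpha^2\langle\Omega,\vartheta\rangle I .$$
Since $\|\vartheta\|\le1/\lambda$, we have $\|\widehat K-K\|\le3\alpha$, so the spectrum of $\widehat K$ lies in $[\lambda,L]$. Direct substitution shows that
$$\widehat K^{-1}\Omega=\sum_{i\ge1}\alpha^{i-1}\vartheta^{\otimes i}.$$
Write $\widehat{\mathcal V}_t$ and $\widehat\Delta_t$ for the spaces and distances of this new instance.

Divide time into epochs of $T_0$ rounds. Let $\mathcal V^{(i)}_t$ be the spaces of the original instance when it is started afresh in epoch $i$. Let $\vartheta_i$ be the component of $\vartheta$ orthogonal to $\mathcal V^{(i)}_{T_0}$. The norms $\|\vartheta_i\|$ are independent copies of $\Delta_{T_0}$.

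Let $\Lambda_i:\widehat{\mathcal H}\to\widehat{\mathcal H}$ annihilate tensor powers of order at most $i$. On higher powers, let it pair the first $i$ factors with $\vartheta_1\otimes\dots\otimes\vartheta_i$; thus $\Lambda_0=I$. The map $\Lambda_i$ commutes with each $P_j$. Both $\Lambda_i\Omega$ and the range of $\Lambda_i\widehat K-\widehat K\Lambda_i$ lie in $\mathbb R\Omega$.

Suppose $\Lambda_i\widehat{\mathcal V}_{iT_0}=0$, which holds for $i=0$. Induction on $t\le T_0$ gives
$$\Lambda_i\widehat{\mathcal V}_{iT_0+t}\subseteq\mathcal V^{(i+1)}_t\otimes(\mathbb R\oplus\widehat{\mathcal H}).$$
Indeed, the space on the right is preserved by $J$, $J^*$ and the $P_j$, and by $K$ on powers of order at least two. On the first power, the step is the recursion that defines $\mathcal V^{(i+1)}_t$.

Taking $t=T_0$, we see that $\widehat{\mathcal V}_{(i+1)T_0}$ is annihilated by $\Lambda_{i+1}$ and is orthogonal to $\vartheta_1\otimes\dots\otimes\vartheta_{i+1}$. Since $\langle\vartheta_i,\vartheta\rangle=\|\vartheta_i\|^2$, it follows that for every $s\ge1$,
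$$\widehat\Delta_{sT_0}\ge\alpha^{s-1}\prod_{i\le s}\|\vartheta_i\|,\qquad\text{and so}\qquad \mathbb E\widehat\Delta_{sT_0}^2\ge\alpha^{-2}\tilde\tau^{2sT_0}.$$
Take $s=\lceil T/T_0\rceil$, note that $\widehat\Delta_T\ge\widehat\Delta_{sT_0}$, and apply Lemma 9. The number of blocks is that of the instance for $T_0$ rounds, so $n_0$ does not depend on $T$. ∎

## VII. Related Work

*Coding techniques for straggler mitigation.* Exact gradient coding was introduced in [2]. Other schemes store linear encodings of the data or of its moments [25], [26]. These lie outside Definition 1, as do schemes in which workers solve local subproblems, so our lower bounds do not address them.

*Approximate gradient coding.* Recent work treats heterogeneous straggling probabilities [6], reduced communication [7] and pipelined stale gradients [8]. Kalantzis, Xi, Horesh and Saad [14] study Richardson and Chebyshev iterations with randomly missing entries of matrix-vector products. They prove convergence of the expected iterate, whereas we control the mean squared error.

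*Stochastic and accelerated gradient methods.* The unbiased correction of a prediction in (3) is the control variate of SAGA [9]. The update (2) reduces to Polyak's heavy ball [15] at $u=0$. The view of an optimization method as a feedback system follows [18], and the treatment of erasures as multiplicative noise through an $H_2$ norm is standard in networked control [19].

*Lower bounds.* Hiding an instance by a random rotation is a standard technique [20], with versions for quadratics in [21] and [27]. Lemma 9 is a variant of it. The free product space is due to Voiculescu [22]. The test vector in Proposition 11 was suggested by the orthogonality of errors in approximate message passing [23]. To our knowledge, the rate equation (1), the filters satisfying (7), the measure of Lemma 10 and the resulting matching bounds are new.
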